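\documentclass[12pt]{article}
\usepackage[text={160mm,225mm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pass}{pass}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Sharp posterior contraction exponents for mixtures of nonparametric components with unknown scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
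\maketitle

\begin{abstract}
A finite mixture whose components are themselves mixtures of normals can describe subpopulations of very general shape. Zhang, Wei, Guha and Nguyen proved that a mixture of Dirichlet process mixtures recovers such components at the rate $n^{-c/\log\log n}$ for some $c>0$, when there are two widely separated components on the line and the kernel variance is known. We determine the optimal exponent for any number of components, in any dimension, with arbitrarily small gaps and unknown variances. If the components are separated in location and share an unknown variance, the posterior contracts at the rate $n^{-(\gamma+o(1))/\log\log n}$, where $\gamma$ is the height of a mountain pass of Siciak's extremal function. No procedure has a larger exponent, even if it is told the variance. If the components are separated in scale, as in spike-and-slab mixtures, the rate is polynomial: it equals $n^{-\theta/2+o(1)}$, where $\theta\in(0,1)$ is the height of a mountain pass of a harmonic measure. This exponent is minimax as well. In the remaining case, in which locations on the line are separated and the variance varies within components, the components are not identifiable.
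\end{abstract}

\tableofcontents

\section{Introduction}

When data come from several unlabeled subpopulations, one often wants the distribution of each of them, and a parametric form for these distributions is seldom available. Some structure is needed to make the question well posed \citep{aragam2020}. A convenient choice is to let each component be a mixture of normals and to require the mixing measures of different components to occupy disjoint regions. The component densities may then overlap heavily. The overall density can be estimated at a nearly parametric rate \citep{gv2001}, while general bounds for the mixing measure are logarithmic \citep{nguyen2013}. The difficulty of estimating the components lies between the two.

\citet{at2023} showed that, for two components on the line with unit variance, $L_1$ accuracy $\epsilon$ requires $(1/\epsilon)^{c\log\log(1/\epsilon)}$ observations, and that $(1/\epsilon)^{C\log\log(1/\epsilon)}$ suffice if the regions are far apart. \citet{zhang2025} developed a Bayesian method based on a mixture of Dirichlet process mixtures (MDPM). Their main result, Theorem 7.2, gives the posterior contraction rate $n^{-c/\log\log n}$ for some $c>0$. It concerns two univariate components with known variance, on known intervals $[c_k-r_k,c_k+r_k]$ such that $|c_1-c_2|>8\max(r_1,r_2)$. Their method is considerably broader than this theorem. It is applied with more components, in the plane, with unknown and varying variances, and to spike-and-slab mixtures whose components differ only in scale.

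Recently \citet{nlbh2026} obtained rates of the form $n^{-c/\log\log n}$ in every dimension for the mass of a separated block of a discrete mixing measure and for other local features. They allow unknown supports and an unknown common covariance matrix. Their lower bounds have the same form, with another constant. Since the constant sits in the exponent, these bounds, like the earlier ones, determine the rate only up to a power. \citet{blrh2026} give logarithmic rates for the common covariance itself. For location-scale mixtures, \citet{le2026} and \citet{nn2026} show how the heat equation makes the mixing measure unidentifiable.

In this paper we find the exact exponents, and we show that the MDPM posterior attains them without knowing the scales. Under separation in location with a common unknown variance, the rate for the $k$th component is $n^{-(\gamma_k+o(1))/\log\log n}$ (Theorem~\ref{thm:location}). The number of components, the dimension and the size of the gaps are arbitrary. The exponent $\gamma_k$ depends only on the regions, and it is minimax even among procedures that know the variance. Under separation in scale the rate is $n^{-\theta_k/2+o(1)}$, and this is again minimax (Theorem~\ref{thm:scale}). Thus spike-and-slab components can be learned at a polynomial rate, although their mixing measures are in general not identifiable. We also treat unknown regions (Corollary~\ref{cor:unknown}), and we show that separation in location on the line is insufficient once the variance varies within components (Theorem~\ref{thm:ident}).

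Several of our tools are classical. Critical values of the Green function govern polynomial approximation of step functions on disjoint intervals \citep{fuchs1978,ey2011}, and \citet{siciak1962} supplies the approximation theorem in several variables. Unbiased estimation of polynomials and lower bounds by moment matching follow \citet{lns1999}, \citet{cl2011} and \citet{wy2020}. The use of duality together with complex analysis to find minimax exponents follows \citet{pw2019}. Two further arguments handle the unknown scales. In the location case, positivity of the mixing measure forces the mass that a wrong variance spreads into a gap to decay just fast enough to offset the growth of the approximating polynomial there. In the scale case, a Borel transform of the characteristic function has singularities only at the variances, whatever the locations are, so a contour integral extracts one component.

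Section~\ref{sec:prelim} collects background, and Sections~\ref{sec:problem} and~\ref{sec:prior} describe the models and the prior. Section~\ref{sec:ident} deals with identifiability and Section~\ref{sec:rates} with contraction rates. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Mixtures of normals}
Let $g_{u,v}$ be the normal density on $\R^d$ with mean $u$ and covariance $v$ times the identity. For a finite signed measure $H$ on $\R^d\times(0,\infty)$, put $p_H=\int g_{u,v}\,dH(u,v)$. We write $\|H\|$ for the total variation norm, $\|q\|_A=\sup_A|q|$, and $\Pol_m$ for the real polynomials of total degree at most $m$. The Hellinger distance $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ satisfies $h^2\le\|f-f'\|_1\le 2h$.

\paragraph*{The extremal function}
For compact $E\subset\R^d$ and $z\in\CC^d$, Siciak's extremal function is
\[
V_E(z)=\sup\Big\{\tfrac1m\log|q(z)|:\ m\ge1,\ q\text{ a complex polynomial},\ \deg q\le m,\ \|q\|_E\le1\Big\}.
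\]
The set $E$ is \emph{regular} if $V_E$ is finite and continuous. We use the following facts; see \citet[Chapter 5]{klimek1991} and \citet{levenberg2006}. Convex bodies are regular, and so are finite unions of regular sets. For regular $E\subset\R^d$, the function $V_E\ge0$ vanishes exactly on $E$, and
\begin{equation}\label{eq:BW}
|q(z)|\le\|q\|_E\,e^{mV_E(z)}\quad(\deg q\le m),\qquad e^{V_E(z)}\le C(1+|z|).
\end{equation}
For $d=1$, $V_E$ is the Green function of $\CC\setminus E$ with pole at infinity. The Bernstein--Walsh--Siciak theorem \citep[see][Section 5]{levenberg2006} states that if $E$ is regular and $\varphi$ is holomorphic on $\{V_E<t\}$ and real on $E$, then
\begin{equation}\label{eq:BWS}
\limsup_{m\to\infty}\ \inf_{p\in\Pol_m}\|\varphi-p\|_E^{1/m}\le e^{-t}.
\end{equation}

\paragraph*{Harmonic measure}
Let $J\subset(0,\infty)$ be a finite union of compact intervals of positive length, and let $b=\max J$. Then $J$ lies in the disc
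\[
D=\{\zeta\in\CC:|\zeta-b|<b\}=\{\zeta:\operatorname{Re}(1/\zeta)>1/(2b)\}.
\]
Let $\omega_J$ be the continuous function on $\overline D$ that is harmonic in $D\setminus J$, equals $0$ on $J$ and equals $1$ on $\partial D$ \citep[Chapter 4]{ransford1995}. It satisfies $0<\omega_J<1$ in $D\setminus J$.

Both of our exponents are levels at which two pieces of a sublevel set become connected.

\begin{definition}[\textbf{Pass height}]
Let $A$ and $B$ be disjoint nonempty compact subsets of a domain $\Omega$, and let $\phi:\Omega\to[0,\infty)$ be continuous and vanish exactly on $A\cup B$. The pass height $\pass(\phi;A,B)$ is the infimum, over paths in $\Omega$ from $A$ to $B$, of the maximum of $\phi$ along the path.
\end{definition}

The pass height is positive, because for small $\rho$ every such path meets the compact set $\{\dist(\cdot,A)=\rho\}$, on which $\phi>0$. No connected component of $\{\phi<\pass(\phi;A,B)\}$ meets both $A$ and $B$. For any $t>\pass(\phi;A,B)$, the open set $\{\phi<t\}$ contains a polygonal path from $A$ to $B$.

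\section{Problem and modeling assumptions}\label{sec:problem}

Fix $d\ge1$ and $K\ge2$. Let $\W$ be a compact convex subset of the probability simplex in $\R^K$ that has nonempty interior in the simplex and on which $\min_kw_k\ge\underline w>0$. We observe an i.i.d.\ sample $X^{(n)}=(X_1,\dots,X_n)$ from a density
\begin{equation}\label{eq:model}
f=\sum_{k=1}^Kw_kf_k,\qquad f_k=p_{H_k},\qquad w\in\W,
\end{equation}
where the probability measures $H_k$ satisfy one of the following conditions.

\begin{enumerate}[label=(S\arabic*),ref=S\arabic*]
\item\label{S1} \emph{Separation in location, common variance.} The sets $I_1,\dots,I_K\subset\R^d$ are disjoint, compact and regular, and $J\subset(0,\infty)$ is a compact interval, possibly a single point. We have $H_k=G_k\otimes\delta_v$, where $G_k$ is any probability measure on $I_k$ and $v\in J$ is the same for all $k$.
\item\label{S2} \emph{Separation in scale.} The sets $J_1,\dots,J_K\subset(0,\infty)$ are disjoint compact intervals of positive length, and $I\subset\R^d$ is compact and nonempty. The measure $H_k$ is any probability measure on $I\times J_k$.
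\item\label{S3} \emph{Separation in location, varying variance.} Here $d=1$, the sets $I_1,\dots,I_K\subset\R$ and $J\subset(0,\infty)$ are compact intervals of positive length, and the $I_k$ are disjoint. The measure $H_k$ is any probability measure on $I_k\times J$.
\end{enumerate}

Setting \eqref{S1} is a multivariate form of the first setting of \citet{zhang2025}. Settings \eqref{S2} and \eqref{S3} correspond to the two alternatives in their second setting. In each case $\F$ denotes the class of densities \eqref{eq:model}, and the true density is $f_0=\sum_kw_{k0}f_{k0}\in\F$. With $E=\bigcup_kI_k$ in \eqref{S1} and $J=\bigcup_kJ_k$ in \eqref{S2}, define
\begin{equation}\label{eq:exponents}
\gamma_k=\pass(V_E;\,I_k,\,E\setminus I_k)\in(0,\infty),\qquad
\theta_k=\pass(\omega_J;\,J_k,\,J\setminus J_k)\in(0,1).
\end{equation}
The paths run in $\CC^d$ for $\gamma_k$ and in $D$ for $\theta_k$.

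\section{Mixture of Dirichlet process mixtures}\label{sec:prior}

Call a finite measure on a compact set $A$ \emph{thick} if, for some $c,C>0$, every ball of radius $\epsilon\le1$ centered in $A$ has mass at least $c\epsilon^C$. A measure whose density is bounded below on a convex body is thick, and so is a point mass on a singleton. In settings \eqref{S1} and \eqref{S2} we use the MDPM prior $\Pi$ of \citet{zhang2025} in the following form.

\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} The weight vector has a thick prior on $\W$, for instance a truncated Dirichlet distribution.
\item\label{A2} In \eqref{S1}, $G_k\sim\mathrm{DP}(\alpha_k)$ with $\alpha_k$ thick on $I_k$, and $v$ has a thick prior on $J$. In \eqref{S2}, $H_k\sim\mathrm{DP}(\alpha_k)$ with $\alpha_k$ thick on $I\times J_k$.
\item\label{A3} All these random elements are independent.
\end{enumerate}

The prior does not depend on $n$. Normal and inverse-gamma distributions truncated to boxes are thick. Thickness is weaker than the positive continuous base density assumed by \citet{gv2001}, whose prior mass bound is the one used by \citet{zhang2025}.

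\section{Identifiability}\label{sec:ident}

\begin{theorem}\label{thm:ident}
\textup{(a)} In settings \eqref{S1} and \eqref{S2}, the density $f$ determines $w$ and $f_1,\dots,f_K$.

\textup{(b)} In setting \eqref{S3}, suppose that $w$ is an interior point of $\W$ and that, for $k=1,2$, the measure $H_k$ dominates a positive multiple of Lebesgue measure on $I_k\times J$. Then $f$ has another representation $\sum_kw_k'f_k'$ in \eqref{S3} with $w_1'\ne w_1$ and $f_1'\ne f_1$.
\end{theorem}

Part (b) holds however far apart the intervals are. It rules out an estimator of the components that is consistent throughout \eqref{S3}, so we seek rates only in the other two settings. Measures $H$ with $p_H=0$ are obtained from the adjoint heat operator by \citet{le2026} and \citet{nn2026}. Here we need one that moves mass across a gap while putting no mass inside it, and the classical solution of \citet{tychonoff1935} provides it.

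\section{Posterior contraction rates}\label{sec:rates}

\subsection{Posterior contraction of the overall mixture density}\label{sec:density}

The first result is of a standard kind \citep{gv2001,zhang2025}. We need it uniformly over $\F$, and the power of the logarithm is immaterial.

\begin{theorem}\label{thm:density}
Assume \eqref{S1} or \eqref{S2}, and \eqref{A1}--\eqref{A3}. For a large enough constant $M$, the sequence $\delta_n=M(\log n)^{(d+2)/2}/\sqrt n$ satisfies
\[
\sup_{f_0\in\F}\EE_{f_0}\Pi\big(h(f,f_0)>\delta_n\mid X^{(n)}\big)\to0.
\]
\end{theorem}

\subsection{Posterior contraction of component densities}\label{sec:components}

By a \emph{procedure} we mean a Markov kernel $Q_n(\cdot\mid X^{(n)})$ from the sample space to $L_1(\R^d)$. Point estimators of $f_k$ and posterior distributions of $f_k$ under arbitrary priors are examples. The next two theorems are the main results.

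\begin{theorem}[\textbf{Separation in location}]\label{thm:location}
Assume \eqref{S1} and \eqref{A1}--\eqref{A3}. Fix $k$ and $t>0$, and let $\epsilon_n=n^{-t/\log\log n}$.

\textup{(a)} If $t<\gamma_k$, then
\begin{equation}\label{eq:upper}
\sup_{f_0\in\F}\EE_{f_0}\Pi\big(\|f_k-f_{k0}\|_1+|w_k-w_{k0}|>\epsilon_n\mid X^{(n)}\big)\to0.
\end{equation}

\textup{(b)} If $t>\gamma_k$, then every sequence of procedures satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \sup_{f_0\in\F}\EE_{f_0}Q_n\big(\{\varphi:\|\varphi-f_{k0}\|_1>\epsilon_n\}\mid X^{(n)}\big)\ge\frac12 .
\end{equation}
This includes the case in which $J$ is a single point, that is, the variance is known.
\end{theorem}

\begin{theorem}[\textbf{Separation in scale}]\label{thm:scale}
Assume \eqref{S2} and \eqref{A1}--\eqref{A3}. Fix $k$ and $t>0$, and let $\epsilon_n=n^{-t/2}$. Then \eqref{eq:upper} holds if $t<\theta_k$, and \eqref{eq:lower} holds for every sequence of procedures if $t>\theta_k$.
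\end{theorem}

The exponent $\gamma_k$ does not depend on the range of variances. The exponent $\theta_k$ depends neither on the dimension nor on the range of locations.

\begin{remark*}
If $d=1$ and the $I_j$ are intervals, then $V_E$ is a logarithmic potential of a measure on $E$ plus a constant, so $V_E(x+iy)\ge V_E(x)$ and real paths suffice in \eqref{eq:exponents}. To find $\gamma_k$, maximize the Green function over each gap adjacent to $I_k$ and take the smallest of these maxima. For $E=[-B,-A]\cup[A,B]$ we have $V_E(z)=\frac12V_{[A^2,B^2]}(z^2)$, whose maximum in the gap is $\frac12\log\frac{B+A}{B-A}$. Two intervals with centers $c_1,c_2$ and common half-length $r_1$ therefore have
\[
\gamma_1=\gamma_2=\frac12\log\frac{|c_1-c_2|}{2r_1}.
\]
The same rule, applied to $\omega_J$, gives $\theta_k$. Indeed, $1-\omega_J$ is the Green potential in $D$ of a positive measure on $J$, and the Green kernel decreases with hyperbolic distance. Hence hyperbolic projection onto the real diameter does not increase $\omega_J$.
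\end{remark*}

The upper bounds come from two deterministic inequalities. In them, $f=\sum_jw_jf_j$ and $f'=\sum_jw_j'f_j'$ are any two representations allowed by the setting. They apply equally to any estimator with values in $\F$ and Hellinger error $n^{-1/2+o(1)}$.

\begin{lemma}\label{lem:location}
Assume \eqref{S1} and let $0<t<\gamma_k$. There is $\delta_0>0$ such that, whenever $0<\delta<\delta_0$ and $\|f-f'\|_1\le\delta$,
\[
\|w_kf_k-w_k'f_k'\|_1\le\exp\Big(-\frac{2t\log(1/\delta)}{\log\log(1/\delta)}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:scale}
Assume \eqref{S2} and let $0<t<\theta_k$. There is $C$ such that, whenever $0<\delta\le1$ and $h(f,f')\le\delta$,
\[
\|w_kf_k-w_k'f_k'\|_1\le C\delta^{t}.
\]
\end{lemma}

\subsection{Unknown regions}\label{sec:unknown}

As in \citet{zhang2025}, let the regions in \eqref{S1} be cubes $I_k=\{x:\|x-c_k\|_\infty\le r_k\}$ with $r_k>0$. Let $\mathcal C$ be a compact set of configurations $(\boldsymbol c,\boldsymbol r)$ in which distinct cubes are at distance at least $\kappa>0$. Give $(\boldsymbol c,\boldsymbol r)$ a prior on $\mathcal C$, for example their repulsive prior restricted to $\mathcal C$. Conditionally on $(\boldsymbol c,\boldsymbol r)$, assume \eqref{A1}--\eqref{A3} with thickness constants that do not depend on the configuration. Put $\gamma_*=\inf_{\mathcal C}\min_k\gamma_k$.

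\begin{corollary}\label{cor:unknown}
Suppose that $f_0=\sum_kw_{k0}\,G_{k0}*g_{0,v_0}$, with $w_0\in\W$ and $v_0\in J$. Suppose that the configurations with $\supp G_{k0}\subset I_k$ for all $k$ have positive prior probability, and that no $\supp G_{k0}$ splits into two nonempty parts at distance at least $\kappa$. Then $\gamma_*>0$, and for every $0<t<\gamma_*$,
\[
\EE_{f_0}\Pi\Big(\min_\pi\max_k\|f_{\pi(k)}-f_{k0}\|_1>n^{-t/\log\log n}\,\Big|\,X^{(n)}\Big)\to0,
\]
where $\pi$ runs over the permutations of $\{1,\dots,K\}$.
\end{corollary}

The assumption on the supports says that gaps within a component are smaller than gaps between components. It plays the part of the identifiability condition (C2) of \citet{zhang2025}.

\section{Conclusions}

The MDPM posterior attains the minimax exponent for the component densities under separation in location and under separation in scale. In the first case an unknown common variance leaves the exponent unchanged, and in the second case the same is true of unknown locations. We have not determined the $o(1)$ terms in the exponents, and we do not claim that $\gamma_*$ is optimal at a given $f_0$. Our kernels are isotropic. The proof of Lemma~\ref{lem:location} uses the fact that any two variances are ordered, and the exact exponent for an unknown general covariance matrix remains open.

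\appendix

\bigskip\noindent
In the proofs, $c$ and $C$ are positive constants that may change from line to line. They, and all $o(1)$ terms, may depend on the model, the prior and the auxiliary parameters $t$ and $\eta$, but not on the densities under consideration. The symbols $Z$ and $Z'$ denote independent standard normal vectors in $\R^d$.

\section{Proofs for Section \ref{sec:ident}: Theorem \ref{thm:ident}}

Part (a) follows by letting $\delta\to0$ in Lemmas~\ref{lem:location} and~\ref{lem:scale}, whose proofs do not use it.

For (b), translate and reflect so that $I_1\subset(-\infty,0)$ and $I_2\subset(0,\infty)$, and write $J=[a,b]$. Let $\vartheta(v)=\exp\{-(v-a)^{-2}-(b-v)^{-2}\}$ on $(a,b)$ and $\vartheta=0$ elsewhere. This function is smooth, and $\|\vartheta^{(r)}\|_\R\le C^{r+1}(r!)^{3/2}$ by the standard estimate for $e^{-1/v^2}$ \citep[Section 7.1]{john1982} and Leibniz's rule. Hence
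\[
\psi(u,v)=\sum_{r\ge0}(-2)^r\vartheta^{(r)}(v)\frac{u^{2r+1}}{(2r+1)!}
\]
converges locally uniformly with all its derivatives. It vanishes for $v\notin J$ and satisfies
\[
(\partial_v+\tfrac12\partial_u^2)\psi=0,\qquad\psi(0,v)=0,\qquad\partial_u\psi(0,v)=\vartheta(v).
\]
Let $\varrho(u)$ be smooth and compactly supported, with $\varrho(0)=1$ and $\supp\varrho'\subset I_1\cup I_2$. Let $\mu$ be the signed measure with density $(\partial_v+\frac12\partial_u^2)(\varrho\psi)$. This density is bounded and is supported in $(I_1\cup I_2)\times J$. Since $\partial_vg_{u,v}=\frac12\partial_u^2g_{u,v}$, integration by parts gives
\[
\int_{u<0}g_{u,v}\,d\mu=\frac12\int\vartheta(v)g_{0,v}\,dv=-\int_{u>0}g_{u,v}\,d\mu .
\]
In particular $p_\mu=0$, and $\mu$ has total mass zero. For small $s>0$ the measure $\sum_kw_kH_k+s\mu$ is therefore a probability measure that gives a representation of $f$ in \eqref{S3}, and
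\[
w_1'f_1'=w_1f_1+\frac s2\int\vartheta(v)g_{0,v}\,dv.
\]
Thus $w_1'>w_1$. The mean of $f_1'$ is $w_1/w_1'$ times the mean of $f_1$, which is negative, so $f_1'\ne f_1$. \qed

\section{Proofs for Section \ref{sec:density}: Theorem \ref{thm:density}}\label{app:density}

We use the moment matching method of \citet{gv2001}, followed by a testing argument of Le Cam.

\emph{Step 1: finite approximation.} Let $S\subset\R^d\times(0,\infty)$ be a compact box containing all admissible $s=(u,v)$. The map $s\mapsto g_s\in L_1$ extends to a bounded holomorphic map on a complex neighborhood of $S$. It is therefore Lipschitz on $S$. Moreover, $S$ can be cut into finitely many cells on each of which $g_s$ is within $C2^{-r}$, in $L_1$, of a Taylor polynomial in $s$ of degree $r$, for every $r$.

Let $\epsilon$ be small and let $H$ be a probability measure on $S$. By Carath\'eodory's theorem we can match the moments of $H$ of degree at most $r\asymp\log(1/\epsilon)$ on each cell by a discrete positive measure. This gives a probability measure $H^*$ on $\supp H$ with at most $N=C(\log(1/\epsilon))^{d+1}$ atoms and $\|p_H-p_{H^*}\|_1\le\epsilon$. Rounding the atoms and their masses shows that the densities $p_H$ are covered by $\exp\{CN\log(1/\epsilon)\}$ balls of $L_1$ radius $C\epsilon$.

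\emph{Step 2: prior mass.} Apply Step 1 to the $k$th true component. Move the atoms to nearest points of a maximal $\epsilon$-separated subset of the region carrying $\alpha_k$, and merge those that coincide. Let $\pi_1,\dots,\pi_{N'}$ be the resulting masses, where $N'\le N$. Let $U_1,\dots,U_{N'}$ be the disjoint open balls of radius $\epsilon/2$ around the atoms, let $U_0$ be the rest of the region, and put $\pi_0=0$.

The Dirichlet process gives these sets masses distributed as $Y_i/\sum_jY_j$, where the $Y_i$ are independent gamma variables with shapes $\alpha_k(U_i)\le C$. For $i\ge1$ the shape is at least $c\epsilon^C$, so the density of $Y_i$ is at least $\epsilon^C$ on $[\epsilon^2/2,2]$. The variable $Y_0$ is stochastically smaller than a gamma variable of shape $C$. Thus each event $\{\pi_i\le Y_i\le\pi_i+\epsilon^2\}$ has probability at least $\epsilon^C$. On their intersection the masses differ from $(\pi_i)$ by at most $2(N+1)\epsilon^2\le\epsilon$ in $\ell_1$.

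With probability at least $\epsilon^C$, the weights and, in \eqref{S1}, the variance are within $\epsilon$ of their true values. By independence and the Lipschitz property,
\[
\Pi(\|f-f_0\|_1\le C\epsilon)\ge\exp\{-CN\log(1/\epsilon)\}.
\]

\emph{Step 3: testing.} Put $\lambda_n=(\log n)^{d+2}$, $A=\{f:h(f,f_0)>\delta_n\}$ and $B=\{f:\|f-f_0\|_1\le n^{-2}\}$. By Steps 1 and 2, $\Pi(B)\ge e^{-C\lambda_n}$, and $A$ is covered by $e^{C\lambda_n}$ Hellinger balls of radius $2/n$ centered in $A$. For each ball there is a test of $f_0$ against that ball with both error probabilities at most $e^{-cn\delta_n^2}$, where $c$ is universal \citep[Appendix D]{gv2017}. Let $\phi_n$ be the maximum of these tests.

The law $\Pi(B)^{-1}\int_BP_f^n\,d\Pi(f)$ is within $1/n$ of $P_{f_0}^n$ in total variation, and it is at most $\Pi(B)^{-1}$ times the marginal law of the sample. Therefore
\begin{align*}
\EE_{f_0}\Pi(A\mid X^{(n)})
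&\le\EE_{f_0}\phi_n+\frac1n+\frac1{\Pi(B)}\int_A\EE_f(1-\phi_n)\,d\Pi(f)\\
&\le\frac1n+2e^{(C-cM^2)\lambda_n}.
\end{align*}
For large $M$ this tends to zero, uniformly in $f_0$. \qed

\section{Proofs for Section \ref{sec:components}: Lemma \ref{lem:location}}

Write $V=V_E$, $\chi=\mathbf 1_{I_k}$, $R=\max_{u\in E}|u|$ and $\Err_m=\min_{p\in\Pol_m}\|p-\chi\|_E$.

\subsection{Polynomial approximation of the indicator}

\begin{lemma}\label{lem:approx}
For every $\eta>0$ there are $\rho,C>0$ such that, for all $m\ge1$ and $p\in\Pol_m$,
\begin{align}
|p(z)-\chi(u)|&\le\|p-\chi\|_E\,e^{\eta m}&&(u\in E,\ z\in\CC^d,\ |z-u|\le\rho),\label{eq:near}\\
|\nabla p(z)|&\le C\|p-\chi\|_E\,e^{\eta m}e^{mV(z)}&&(z\in\CC^d).\label{eq:grad}
\end{align}
Moreover, $\Err_m=e^{-(\gamma_k+o(1))m}$ as $m\to\infty$.
\end{lemma}

\begin{proof}
By regularity there is $\rho$ such that $V_{I_j}\le\eta$ within distance $\rho$ of $I_j$, for all $j$. For $u\in I_j$, the polynomial $p-\chi(u)$ is bounded on $I_j$ by $\|p-\chi\|_E$. So \eqref{eq:BW}, applied on $I_j$, gives \eqref{eq:near}. Cauchy's estimate then bounds each partial derivative of $p$ on $E$ by $\rho^{-1}\|p-\chi\|_Ee^{\eta m}$. Applying \eqref{eq:BW} on $E$ to these derivatives gives \eqref{eq:grad}.

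Extend $\chi$ to $\{V<\gamma_k\}$ by the value $1$ on the connected components that meet $I_k$ and $0$ on the others. By the definition of $\gamma_k$ this is a holomorphic extension of $\chi|_E$, so \eqref{eq:BWS} gives $\Err_m\le e^{-(\gamma_k-o(1))m}$. Conversely, fix a polygonal path from $I_k$ to $E\setminus I_k$ on which $V<\gamma_k+\eta$. Integrating \eqref{eq:grad} along it, for a best approximation $p$, yields
\[
1-2\Err_m\le C\Err_me^{(\gamma_k+2\eta)m}.
\]
Hence $\Err_m\ge ce^{-(\gamma_k+2\eta)m}$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Completing the proof of Lemma \ref{lem:location}}

Let $v$ and $v'$ be the variances of the two representations. By symmetry we may assume that $\tau=v'-v\ge0$. Let $N_\tau$ be the law of $\sqrt\tau Z$, and put
\[
G=\sum_jw_jG_j,\qquad G'=\sum_jw_j'G_j',\qquad\nu=G'*N_\tau,\qquad\nu_k=(\chi G')*N_\tau .
\]
Then
\begin{equation}\label{eq:conv}
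f-f'=(G-\nu)*g_{0,v},\qquad w_kf_k-w_k'f_k'=(\chi G-\nu_k)*g_{0,v}.
\end{equation}
Fix $\eta\in(0,1/2)$ and set
\[
L=\log(1/\delta),\qquad m=\lfloor2(1-\eta)L/\log L\rfloor,\qquad\ell=\lfloor(1-\eta)m\rfloor .
\]
Throughout, $\delta$ is sufficiently small.

\emph{Step 1: $G$ and $\nu$ have nearly the same moments.} We claim that
\begin{equation}\label{eq:moments}
\Big|\int q\,d(G-\nu)\Big|\le\delta^{\eta/2}\|q\|_E\qquad(q\in\Pol_m).
\end{equation}
Assume $\|q\|_E=1$ and let $\tilde q(x)=\EE q(x+i\sqrt vZ)$. The coordinates of $Z'+iZ$ are independent and rotation invariant, so $\EE\tilde q(u+\sqrt vZ')=q(u)$. Hence the integral in \eqref{eq:moments} equals $\int\tilde q\,(f-f')$. By \eqref{eq:BW} and the bound $(\EE|Z|^r)^{1/r}\le C\sqrt r$ for $r\ge1$, we have $|\tilde q(x)|\le C^m(\sqrt m+|x|)^m$. H\"older's inequality and the same moment bound give
\[
\int|\tilde q|\,|f-f'|\le\delta^{1-\eta/4}\Big(\int|\tilde q|^{4/\eta}(f+f')\Big)^{\eta/4}\le\delta^{1-\eta/4}(C\sqrt m)^m .
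\]
Since $(C\sqrt m)^m=e^{(1-\eta+o(1))L}$, the right side is $\delta^{3\eta/4-o(1)}$. This proves \eqref{eq:moments}.

\emph{Step 2: positivity confines $\nu$.} We claim that
\begin{equation}\label{eq:confine}
\tau\le C/m,\qquad\int(1+|x|)^{2m}\,d\nu\le C^m,\qquad\int e^{mV}\,d\nu\le Ce^{\eta m}.
\end{equation}
The first bound has the order found by \citet{blrh2026}. To prove it, let $r=\lfloor m/2\rfloor$ and apply \eqref{eq:moments} to $x_1^{2r}$:
\[
(\tau r/e)^r\le\tau^r\,\EE Z_1^{2r}\le\int x_1^{2r}\,d\nu\le2R^{2r}.
\]
The second bound follows from the first by Minkowski's inequality.

For the third, the second bound and \eqref{eq:BW} give $\int_{|x|>A}e^{mV}d\nu\le C^m(1+A)^{-m}$. Fix $A$ so large that this is at most $1$. By the definition of $V$, its continuity, and compactness, there are complex polynomials $q_1,\dots,q_N$ and integers $s_j\ge\max(1,\deg q_j)$ with the following properties: $\|q_j\|_E\le1$, and at each real $x$ with $|x|\le A$ some $j$ satisfies $|q_j(x)|>e^{s_j(V(x)-\eta)}$. They do not depend on $\delta$. On $\R^d$ the function
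\[
Q=\sum_{j=1}^N|q_j|^{2\lfloor m/(2s_j)\rfloor}
\]
is a nonnegative element of $\Pol_m$. It satisfies $\|Q\|_E\le N$, and $Q\ge ce^{m(V-\eta)}$ on $\{|x|\le A\}$. Because $\nu$ is a positive measure, \eqref{eq:moments} gives
\[
\int_{|x|\le A}e^{mV}d\nu\le Ce^{\eta m}\int Q\,d\nu\le2CNe^{\eta m},
\]
which completes the proof of \eqref{eq:confine}.

\emph{Step 3: one polynomial extracts the component from both measures.} Take $p\in\Pol_\ell$ with $\|p-\chi\|_E=\Err_\ell\le1$. We claim that
\begin{equation}\label{eq:extract}
\|pG-\chi G\|\le\Err_\ell,\qquad\|p\nu-\nu_k\|\le C\Err_\ell\,e^{2\eta m}.
\end{equation}
The first inequality is immediate. For $u\in E$ let $Y_u=p(u+\sqrt\tau Z)-\chi(u)$. For bounded measurable $\varphi$,
\[
\int\varphi\,d(p\nu-\nu_k)=\int\EE[\varphi(u+\sqrt\tau Z)Y_u]\,dG'(u),
\]
so $\|p\nu-\nu_k\|\le\int\EE|Y_u|\,dG'(u)$. By \eqref{eq:near} and $\tau\le C/m$, the event $|Y_u|\le\Err_\ell e^{\eta m}$ has probability at least $1/2$. Integrating $|\EE Y_u|\le|Y_u|+|Y_u-\EE Y_u|$ over this event gives $|\EE Y_u|\le\Err_\ell e^{\eta m}+2\EE|Y_u-\EE Y_u|$.

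The Gaussian Poincar\'e inequality in $L_1$ \citep{pisier1986} states that $\EE|\Psi(Z)-\EE\Psi(Z)|\le\sqrt{\pi/2}\,\EE|\nabla\Psi(Z)|$ for smooth integrable $\Psi$. It yields
\[
\EE|Y_u|\le\Err_\ell e^{\eta m}+3\EE|Y_u-\EE Y_u|\le\Err_\ell e^{\eta m}+C\sqrt\tau\,\EE|\nabla p(u+\sqrt\tau Z)|.
\]
We integrate with respect to $G'$. By \eqref{eq:grad} and \eqref{eq:confine},
\[
\int|\nabla p|\,d\nu\le C\Err_\ell e^{\eta m}\int e^{mV}d\nu\le C\Err_\ell e^{2\eta m},
\]
and \eqref{eq:extract} follows.

\emph{Step 4: smoothing.} Let $\mu=p(G-\nu)$ and $j=m-\ell\ge\eta m$. For multi-indices with $|a|<j$, \eqref{eq:moments} gives $|\int u^a\,d\mu|\le2\delta^{\eta/2}R^{|a|}$. By \eqref{eq:BW} and \eqref{eq:confine}, $\int|u|^j\,d|\mu|\le C^m$.

Expand $g_{u,v}$ in powers of $u$ up to degree $j-1$. The $r$th monic Hermite polynomial has Gaussian $L_1$ norm at most $\sqrt{r!}$. Hence the coefficient of $u^a$ has $L_1$ norm at most $v^{-|a|/2}/\sqrt{a!}$, and the remainder has $L_1$ norm at most $(|u|/\sqrt v)^j/\sqrt{j!}$. It follows that
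\[
\|\mu*g_{0,v}\|_1\le2\delta^{\eta/2}\sum_a\frac{(R/\sqrt v)^{|a|}}{\sqrt{a!}}+\frac{C^m}{\sqrt{j!}}\le C\delta^{\eta/2}+\frac{C^m}{\sqrt{j!}}\le e^{-\gamma_km},
\]
where the last step uses $m=o(L)$ and $j\ge\eta m$.

Finally, $\chi G-\nu_k=(\chi G-pG)+\mu+(p\nu-\nu_k)$. By \eqref{eq:conv}, \eqref{eq:extract} and Lemma~\ref{lem:approx},
\[
\|w_kf_k-w_k'f_k'\|_1\le C\Err_\ell e^{2\eta m}+e^{-\gamma_km}\le\exp\big\{-m\big((1-\eta)\gamma_k-2\eta-o(1)\big)\big\}.
\]
The lemma follows on choosing $\eta$ so that $(1-\eta)\{(1-\eta)\gamma_k-2\eta\}>t$. \qed

\section{Proofs for Section \ref{sec:components}: Lemma \ref{lem:scale}}

Write $\omega=\omega_J$, and fix $\eta>0$ with $t+2\eta<\theta_k$. By Schwarz reflection, $\omega$ extends harmonically across $\partial D$. Choose $\rho>0$ so small that the extension is defined and at most $1+\eta$ on $\{|\zeta-b|\le b+3\rho\}$, and that $J^\rho=\{\zeta:\dist(\zeta,J)\le\rho\}$ lies in $D\cap\{\omega\le\eta\}$. Put $b'=b+\rho$ and $\mu=\sum_j(w_jH_j-w_j'H_j')$, so that $\|\mu\|\le2$.

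\emph{Step 1: the characteristic function.} Since $I$ is bounded and $b'>b$, both $f$ and $f'$ are at most $Cg_{0,b'}$. Factoring $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$ gives $\int(f-f')^2/g_{0,b'}\le C\delta^2$. Fix a unit vector $\xi\in\R^d$; no constant below depends on it. The entire function
\[
F(z)=\int e^{iz\,\xi\cdot x}(f-f')(x)\,dx=\int e^{iz\,\xi\cdot u-vz^2/2}\,d\mu(u,v)
\]
satisfies $|F(z)|\le C\delta e^{b'(\operatorname{Im}z)^2}$ by the Cauchy--Schwarz inequality. Equivalently,
\begin{equation}\label{eq:growth}
|e^{b'z^2/2}F(z)|\le C\delta e^{b'|z|^2/2}\qquad(z\in\CC).
\end{equation}

\emph{Step 2: Borel transforms.} For $l=0,1$ and $\zeta\notin J$, define
\[
B_l(\zeta)=\int\sum_{r\ge0}\frac{2^rr!}{(2r+l)!}\,\frac{(\xi\cdot u)^{2r+l}}{(\zeta-v)^{r+1}}\,d\mu(u,v).
\]
These are the Borel transforms \citep[Chapter 5]{boas1954}, in the variable $-z^2/2$, of the even part of $F$ and of its odd part divided by $iz$. Since $2^rr!/(2r)!\le1/r!$, they are holomorphic off $J$, vanish at infinity, and satisfy
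\begin{equation}\label{eq:inner}
|B_l(\zeta)|\le C\qquad(\dist(\zeta,J)\ge\rho).
\end{equation}
The residue of $r!\,e^{-\zeta z^2/2}(\zeta-v)^{-r-1}$ at $\zeta=v$ is $(-z^2/2)^re^{-vz^2/2}$. Termwise integration therefore gives, for every cycle $\Gamma$ in $\CC\setminus J$,
\begin{equation}\label{eq:contour}
\frac1{2\pi i}\oint_\Gamma\{B_0(\zeta)+izB_1(\zeta)\}e^{-\zeta z^2/2}\,d\zeta=\int\operatorname{Ind}_\Gamma(v)\,e^{iz\,\xi\cdot u-vz^2/2}\,d\mu(u,v).
\end{equation}
For $|\zeta-b'|>b'$, expand $B_l(\zeta)=\sum_{r\ge0}\beta_{l,r}(\zeta-b')^{-r-1}$. Taking $\Gamma$ to be a large circle in \eqref{eq:contour}, we get
\[
e^{b'z^2/2}F(z)=\sum_{r\ge0}(\beta_{0,r}+iz\beta_{1,r})\frac{(-z^2/2)^r}{r!}.
\]
By \eqref{eq:growth} and Cauchy's estimate on the circle $|z|^2=2(r+1)/b'$,
\[
|\beta_{l,r}|\le C\delta\,r!\,e^{r+1}\Big(\frac{b'}{r+1}\Big)^r\le C\delta\sqrt{r+1}\,(b')^r .
\]
On the circle $|\zeta-b|=b+3\rho$ we have $|\zeta-b'|\ge b'+\rho$. Summing the series, we obtain
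\begin{equation}\label{eq:outer}
|B_l(\zeta)|\le C\delta\qquad(|\zeta-b|=b+3\rho).
\end{equation}

\emph{Step 3: the maximum principle.} The function $\log|B_l|+(\omega-\eta)\log(1/\delta)$ is subharmonic in $\{|\zeta-b|<b+3\rho\}\setminus J^\rho$. By \eqref{eq:inner}, \eqref{eq:outer} and the choice of $\rho$, it is at most $C$ on the boundary. Hence
\begin{equation}\label{eq:two}
|B_l(\zeta)|\le C\delta^{\omega(\zeta)-\eta}\qquad(\zeta\in D\setminus J^\rho).
\end{equation}

\emph{Step 4: extracting the component.} Let $U$ be the connected component of $\{\zeta\in D:\omega(\zeta)<\theta_k\}$ that contains $J_k$. It does not meet $J\setminus J_k$. Since $\omega=\theta_k$ on $\partial U$, the set $U\cap\{\omega\le t+2\eta\}$ is compact. There is a cycle $\Gamma$ in $U$ that avoids this compact set, has index $1$ on it, and has index $0$ outside $U$ \citep[Theorem 13.5]{rudin1987}. On $\Gamma$ we have $\omega>t+2\eta$ and, as $\Gamma\subset D$, also $\operatorname{Re}\zeta\ge c$.

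For this cycle and real $z$, the right side of \eqref{eq:contour} is the Fourier transform of $\Delta=w_kf_k-w_k'f_k'$ at $z\xi$. By \eqref{eq:two}, its modulus is at most $C\delta^{t+\eta}(1+|z|)e^{-cz^2}$. Since $\xi$ is arbitrary, Fourier inversion gives $|\Delta|\le C\delta^{t+\eta}$ on $\R^d$. We also have $|\Delta|\le Cg_{0,b'}$. A weighted geometric mean of the two bounds gives
\[
|\Delta|\le C\delta^t\,g_{0,b'}^{\,\eta/(t+\eta)},
\]
and integration completes the proof. \qed

\section{Proofs for Section \ref{sec:components}: Theorems \ref{thm:location} and \ref{thm:scale}}

\subsection{Upper bounds}

If $\|w_kf_k-w_{k0}f_{k0}\|_1\le\epsilon$, then
\begin{equation}\label{eq:normalize}
|w_k-w_{k0}|\le\epsilon,\qquad\|f_k-f_{k0}\|_1\le2\epsilon/\underline w .
\end{equation}
By Theorem~\ref{thm:density} it suffices to consider $f$ with $h(f,f_0)\le\delta_n$, where $\delta_n=n^{-1/2+o(1)}$. In \eqref{S1}, take $t<t'<\gamma_k$. Lemma~\ref{lem:location} with $\delta=2\delta_n$ gives $\epsilon=n^{-(t'+o(1))/\log\log n}$. In \eqref{S2}, take $t<t'<\theta_k$. Lemma~\ref{lem:scale} gives $\epsilon=n^{-t'/2+o(1)}$. In both cases $\epsilon=o(\epsilon_n)$, which proves \eqref{eq:upper}.

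\subsection{A two-point lemma}

Let $b=\max J$. After a translation we may assume that $0\in E$ in \eqref{S1} and $0\in I$ in \eqref{S2}. Put $S_j=I_j\times\{b\}$ in \eqref{S1} and $S_j=\{0\}\times J_j$ in \eqref{S2}. In both cases $S=\bigcup_jS_j$ contains $(0,b)$, and each probability measure $H$ on $S$ with $(H(S_j))_j\in\W$ defines an element of $\F$.

\begin{lemma}\label{lem:twopoint}
Suppose that there are signed measures $\mu_n$ on $S$ with
\[
\mu_n(S)=0,\qquad\|\mu_n\|\le1,\qquad n\int p_{\mu_n}^2/g_{0,b}\to0,\qquad\mu_n(S_k)/\epsilon_n\to\infty .
\]
Then \eqref{eq:lower} holds for every sequence of procedures.
\end{lemma}

\begin{proof}
Fix an interior point $w^*$ of $\W$. Since $S_k$ has more than one point, there are probability measures $M^1,M^2$ on $S$ that both have weight vector $w^*$ and an atom at $(0,b)$, and whose $k$th component densities differ. Let $4a>0$ be the $L_1$ distance between these two densities. Write $\mu=\mu_n=\mu^+-\mu^-$ for the Jordan decomposition, and put
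\[
H^{i,\pm}=(1-s\mu^+(S))M^i+s\mu^\pm\qquad(i=1,2).
\]
Fix $s>0$ small enough, independently of $n$. Then these probability measures define densities $f^{i,\pm}\in\F$ with $f^{i,\pm}\ge cg_{0,b}$ and $\|f_k^{1,+}-f_k^{2,+}\|_1\ge2a$.

As $f^{i,+}-f^{i,-}=sp_\mu$, we have $nh^2(f^{i,+},f^{i,-})\to0$. So the total variation distance between the two laws of the sample tends to zero. If $\mu|_k$ denotes the restriction of $\mu$ to $S_k$, then
\[
w_k^{i,-}(f_k^{i,+}-f_k^{i,-})=s\{p_{\mu|_k}-\mu(S_k)f_k^{i,+}\}.
\]
The right sides for $i=1$ and $i=2$ are at least $2as\mu(S_k)$ apart in $L_1$. For one value of $i$ we therefore have $\|f_k^{i,+}-f_k^{i,-}\|_1\ge as\mu(S_k)$, which exceeds $2\epsilon_n$ for large $n$. The closed balls of radius $\epsilon_n$ around $f_k^{i,+}$ and $f_k^{i,-}$ are then disjoint. Hence the expectations in \eqref{eq:lower} at $f_0=f^{i,+}$ and $f_0=f^{i,-}$ add up to at least $1-o(1)$.
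\end{proof}

\subsection{The lower bound in Theorem \ref{thm:location}}

Choose $\eta>0$ with $(1+\eta)\gamma_k<t$, and let $m=\lceil(1+\eta)\log n/\log\log n\rceil$. By the Hahn--Banach and Riesz theorems there is a signed measure $\mu_n$ on $E$ that annihilates $\Pol_m$ and satisfies $\|\mu_n\|\le1$ and $\mu_n(I_k)=\Err_m$. Regard it as a measure on $S$. Since $\int g_{u,b}\,g_{u',b}/g_{0,b}=e^{u\cdot u'/b}$,
\[
\int\frac{p_{\mu_n}^2}{g_{0,b}}=\sum_{j>m}\iint\frac{(u\cdot u')^j}{b^jj!}\,d\mu_n(u)\,d\mu_n(u')\le\frac{C^m}{m!}=n^{-1-\eta+o(1)}.
\]
By Lemma~\ref{lem:approx}, $\Err_m/\epsilon_n\to\infty$. So Lemma~\ref{lem:twopoint} applies. \qed

\subsection{The lower bound in Theorem \ref{thm:scale}}

Choose $\eta>0$ with $\theta_k+2\eta<t$, and let $\delta=n^{-1/2}/\log n$. For a real function $T$ with $\|T\|_b^2=\int T^2g_{0,b}<\infty$, define
\[
\widehat T(\zeta)=\int T(x)(2\pi\zeta)^{-d/2}e^{-|x|^2/(2\zeta)}\,dx\qquad(\zeta\in D).
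\]
Since $\operatorname{Re}(1/\zeta)>1/(2b)$ in $D$, the Cauchy--Schwarz inequality shows that $\widehat T$ is holomorphic in $D$ and is bounded on each compact subset by a constant times $\|T\|_b$. On the real space $C(J)$, consider the seminorm
\[
\mathcal N(\psi)=\inf_{a\in\R,\,T}\big\{\|\psi-a-\widehat T\|_J+\delta\|T\|_b\big\}\le\|\psi\|_J .
\]
By the Hahn--Banach and Riesz theorems there is a signed measure $\mu_n$ on $J$, which we identify with $S$, such that $|\int\psi\,d\mu_n|\le\mathcal N(\psi)$ for all $\psi$ and $\mu_n(J_k)=\mathcal N(\mathbf 1_{J_k})$. Then $\|\mu_n\|\le1$ and $\mu_n(J)=0$. Also $|\int Tp_{\mu_n}|=|\int\widehat T\,d\mu_n|\le\delta\|T\|_b$ for all $T$, so
\[
\int p_{\mu_n}^2/g_{0,b}\le\delta^2=o(1/n).
\]
By Lemma~\ref{lem:twopoint}, it remains to show that
\begin{equation}\label{eq:seminorm}
\mathcal N(\mathbf 1_{J_k})\ge c\delta^{\theta_k+2\eta}.
\end{equation}

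Write $\omega=\omega_J$. Fix a polygonal path in $D$ from $J_k$ to $J\setminus J_k$ on which $\omega<\theta_k+\eta$. Fix a smaller open disc $D'$, concentric with $D$, that contains $J$ and the path and has $\omega\ge1-\eta$ on its boundary. Let $\epsilon>\mathcal N(\mathbf 1_{J_k})$. There is $\varphi=a+\widehat T$ with $\|\varphi-\mathbf 1_{J_k}\|_J\le\epsilon$ and $\|T\|_b\le\epsilon/\delta$. Thus $|\varphi'|\le C\epsilon/\delta$ on $\overline{D'}$.

For each $j$, the function $\varphi-\mathbf 1\{j=k\}$ is bounded by $\epsilon$ on $J_j$, and hence by $C\epsilon/\delta$ on $\overline{D'}$. By the maximum principle it is bounded in $D'$ by $C\epsilon\delta^{-\omega_j}$, where $\omega_j$ is the harmonic measure of $\partial D'$ in $D'\setminus J_j$. We have $\omega_j\le\eta$ on a fixed neighborhood of $J_j$, so Cauchy's estimate gives $|\varphi'|\le C\epsilon\delta^{-\eta}$ on $J_j$.

The inequality $|\varphi'|\le C\epsilon\delta^{-\omega-\eta}$ therefore holds on $J$ and on $\partial D'$. By the maximum principle it holds throughout $D'$. Integrating along the path gives $1-2\epsilon\le C\epsilon\delta^{-\theta_k-2\eta}$. Letting $\epsilon$ decrease to $\mathcal N(\mathbf 1_{J_k})$ proves \eqref{eq:seminorm}. \qed

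\section{Proofs for Section \ref{sec:unknown}: Corollary \ref{cor:unknown}}

We first record how the exponents change when the cubes are enlarged. Given a configuration with union $E$, let $E^\rho$ be the union of the cubes with half-lengths $r_j+\rho$. Let $\eta>0$. For small $\rho$ these cubes are disjoint and $V_E\le\eta$ on $E^\rho$. Then $\|q\|_{E^\rho}\le e^{\eta m}\|q\|_E$ whenever $\deg q\le m$, and so $V_{E^\rho}\ge V_E-\eta$. A path between two enlarged cubes can be continued inside them, where $V_{E^\rho}=0$, to a path between the original cubes. Hence
\begin{equation}\label{eq:enlarge}
\gamma_j(E^\rho)\ge\gamma_j(E)-\eta\qquad(1\le j\le K).
\end{equation}
Shrinking the regions cannot decrease the exponents. All configurations near the given one therefore have exponents at least $\min_j\gamma_j(E^\rho)>0$, and compactness of $\mathcal C$ gives $\gamma_*>0$.

The covering bound of Appendix~\ref{app:density} applies to all configurations at once. The prior mass bound holds conditionally on each configuration in a set of positive prior probability. Thus $\EE_{f_0}\Pi(h(f,f_0)>\delta_n\mid X^{(n)})\to0$ for large $M$. It suffices to show that, for large $n$, every representation allowed by the prior with $h(f,f_0)\le\delta_n$ satisfies
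\begin{equation}\label{eq:goal}
\min_\pi\max_k\|f_{\pi(k)}-f_{k0}\|_1\le n^{-t/\log\log n}.
\end{equation}

Suppose that \eqref{eq:goal} fails for such representations $f^{(n)}$, for infinitely many $n$. Along a subsequence their configurations, weights and variances converge, and their mixing measures converge weakly. The limit is a representation $f_0=G*g_{0,v}$ with cubes $I_1,\dots,I_K$ from $\mathcal C$. Put $G_0=\sum_kw_{k0}G_{k0}$. If $v\ne v_0$, Fourier transforms show that one of $G$ and $G_0$ is a nondegenerate Gaussian convolution of the other, which contradicts compact support. Hence $v=v_0$ and $G=G_0$.

By the assumption on the supports, each $\supp G_{k0}$ lies in a single cube $I_j$. Each cube has $G_0$-mass at least $\underline w$, so $k\mapsto j$ is a permutation $\pi$. Choose $t<t'<\gamma_*$ and, by \eqref{eq:enlarge}, choose $\rho$ so that $\gamma_j(E^\rho)>t'$ for all $j$. For large $n$ in the subsequence, both $f^{(n)}$ and the limit representation of $f_0$ belong to \eqref{S1} with the enlarged cubes. Lemma~\ref{lem:location} and \eqref{eq:normalize} give
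\[
\max_k\|f^{(n)}_{\pi(k)}-f_{k0}\|_1\le n^{-(t'+o(1))/\log\log n}.
\]
So \eqref{eq:goal} holds for these $n$, a contradiction. \qed

\end{document}
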